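\documentclass[envcountsame,runningheads]{llncs}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\past}{\textit{past}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tlo}{\underline{\theta}}
\newcommand{\thi}{\overline{\theta}}

\begin{document}

\title{Proof-of-Work Rewards That Keep Small Miners Honest in Every Sequential Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Honest Mining in Every Sequential Equilibrium}
\institute{}

\maketitle

\begin{abstract}
Known incentive results for proof-of-work make honest mining one equilibrium among many. We make it the only equilibrium outcome. We work in the synchronous round model, with fixed difficulty and broadcast as the only channel. For small miners, who each find at most one block, we give a reward scheme such that in every equilibrium with credible threats, all miners extend a longest chain and publish at once. No miner is assumed to be honest. The result holds with arbitrary in-protocol fees, and with conditional bribes below a constant fraction of the block reward.

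The price is that part of each reward stays revocable. We show that revocation is necessary for such a guarantee, unless abandoned blocks can earn more than honest blocks are expected to. For long-lived miners of any size who maximize discounted block rewards, a second scheme has final rewards and a unique equilibrium, but its incentives are very weak.
\end{abstract}

\section{Introduction}\label{sec:intro}

Bitcoin is secure when most of the computing power follows its protocol \cite{nakamoto}. Eyal and Sirer showed that a miner can profit from not following it \cite{selfish}. Since then, rewards and strategies have been redesigned so that compliance is an equilibrium, exactly or approximately \cite{fruitchains,sw,colordag,inertial}. Sliwinski and Wattenhofer \cite{sw} state the purpose of this research most directly: security should rest on miners being rational, and no longer on their being honest.

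An equilibrium theorem does not achieve this by itself. It says that a miner complies if it expects the others to comply. If the same rewards also support an equilibrium that rewrites the ledger, then we are still assuming that miners behave well.

Sliwinski and Wattenhofer saw this gap. They exhibit a non-compliant equilibrium of their own scheme, supported by a threat that would be costly to carry out. They suggest, without formalizing it, that all non-compliant equilibria are of this kind. If so, security would follow once empty threats are set aside. We show that with small miners the suggestion fails for their scheme, and we construct a scheme for which it holds.

\subsection{Blockchain Game}

A block is normally paid only if later miners build on it. This makes mining a coordination game \cite{kroll,folk}. Suppose everybody ignores the blocks that violate some convention. Then everybody wants to obey the convention, even if it says to censor a transaction or to abandon the chain.

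One would like to penalize a miner for ignoring a block. However, the blocks alone do not show whether one miner ignored a block or another miner withheld it. A natural response is to penalize both \cite{sw}. Now every miner can punish earlier miners by forking their blocks, and can itself be made to do so by the threat of being forked. With no last round, this sequence of threats need not end.

\subsection{Our Contribution}

We end it by offering a reward that nobody can take away. Besides regular blocks, a miner may mine a \emph{blank} block, which has no effect on the ledger. For constants $b>s>a>0$:
\begin{itemize}
\item a regular block that is alone at its height earns $b$ and its fees;
\item a blank block earns $s$;
\item a regular block that shares its height with another one earns $a$, whichever of them wins.
\end{itemize}
A deliberate fork now earns less than a blank, so threats to fork are empty. Once they are gone, a regular block earns more than a blank, and no blank is ever mined.

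All results concern the round model of Section~\ref{sec:model} and equilibria with credible threats. The first three concern small miners.
\begin{enumerate}
\item \textbf{Every equilibrium is honest} (Theorem~\ref{thm:main}). For suitable $a,s,b$, all miners extend a longest chain and publish immediately. This survives any correlation device and any bribes below a constant margin. If one round in three produces a block, the rewards $(b,s,a)=(11,4,2)$ withstand all bribes below $2$ per block.
\item \textbf{Final rewards cannot do this} (Theorem~\ref{thm:final}). Suppose abandoned blocks cannot lower other rewards, and earn no more than honest blocks do in expectation. Then an arbitrarily small tolerance admits an equilibrium that abandons the entire chain with positive probability. For Bitcoin, Colordag \cite{colordag} and the scheme of \cite{sw}, no tolerance is needed.
\item \textbf{An honest minority suffices against an adversary} (Theorem~\ref{thm:adversary}). If an adversary is present, our scheme achieves consensus whenever the altruistic miners alone grow a chain faster than the adversary. The rational miners may hold almost all the power.
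\item \textbf{Miners of any size} (Theorem~\ref{thm:large}). For long-lived miners who maximize discounted block rewards, and without fees, a second scheme has honest mining as its only equilibrium. Its rewards are final and nearly flat, so it offers almost no margin.
\end{enumerate}
To our knowledge, these are the first proof-of-work reward schemes for which all equilibria are shown to be honest. We do not obtain a substantial margin for large miners.

\subsection{Intuitive Overview}

Section~\ref{sec:model} defines the game, and Section~\ref{sec:dag} describes the protocol and the consensus property we want. Section~\ref{sec:final} explains why final rewards leave bad equilibria. Sections~\ref{sec:blank} and~\ref{sec:unique} present the main scheme. We first rule out deliberate forks, and then rule out blanks and withholding by induction over the rounds. Section~\ref{sec:hurting} adds an adversary, and Section~\ref{sec:large} treats large miners. Section~\ref{sec:related} covers related work.

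\section{Model and Preliminaries}\label{sec:model}

\subsection{Rounds}

As in \cite{backbone,sw}, time proceeds in rounds $t=1,2,\dots$, and there is no last round. In each round the miners simultaneously
\begin{enumerate}
\item receive the broadcasts of the previous round;
\item choose a block to mine, or stay idle, and privately learn whether they found it;
\item choose which of their unpublished blocks to broadcast.
\end{enumerate}
A broadcast reaches everybody, and there is no other communication.

\subsection{Players}

A \emph{small} miner mines in a single round, and so finds at most one block. It stays in the game and may broadcast that block in any later round. Each round has a finite set of new small miners. This idealizes a population in which nobody holds a noticeable share of the power.

Unless a statement says otherwise, all miners are small and rational. Some statements add \emph{honest} miners, who follow the protocol regardless of rewards, and an \emph{adversary}, who follows an arbitrary strategy. \emph{Long-lived} rational miners appear in Section~\ref{sec:large}.

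\subsection{Blocks}

A regular block has a content, a nonempty set of references to earlier regular blocks, the key of its finder, and a nonce that makes it distinct. The genesis block counts as regular and has no references. We write $\past(B)$ for the set of blocks reachable from $B$, including $B$. A block can be broadcast only together with its past.

The \emph{height} of $B$ is the length of a longest path from $B$ to the genesis block. Let $G_t$ be the DAG of blocks broadcast before round $t$, let $L_t$ be the largest height in $G_t$, and let $G_\infty=\bigcup_t G_t$. Blank blocks have no content, references or height, and cannot be referenced.

\subsection{Mining}

Each miner of a round has a coin with a success probability in $(0,1)$, and all coins are independent. A miner finds its chosen block if its coin succeeds. Failed attempts are invisible to others.

\paragraph{Assumption} Let $\theta_t$ be the probability that all coins of round $t$ fail. There are constants with $0<\tlo\le\theta_t\le\thi<1$ for all $t$.

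\medskip
An adversary, if present, can find $Z_t$ blocks in round $t$. The $Z_t$ are bounded, independent of each other and of the coins, and identically distributed with mean $\beta$. The adversary may chain blocks within a round, and sees the other broadcasts of the round before acting.

\subsection{Action Space}

A miner may reference any regular blocks it knows. It picks the content from a finite menu, which includes the empty content and may depend on the references and on its information.

Miners see the whole history of broadcasts, including who found each block. In every round they also receive finite-valued \emph{signals}. These are independent of the mining outcomes, but may be correlated arbitrarily across miners and rounds. A strategy is a function of what the miner has seen. Signals thus provide private randomization, public randomization and any correlation device.

\subsection{Equilibria}

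A \emph{reward scheme} assigns a reward $\R(B,G)\ge0$ to each block $B$ of a possibly infinite DAG $G$. It sees neither broadcast times nor who is behind a key. A small miner's payoff is $\R(B,G_\infty)$ if it broadcasts a block $B$, and zero otherwise. When it chooses what to mine, we measure its payoff conditional on its coin succeeding, so that payoffs are per block.

An \emph{information set} is a decision point of a miner, described by all it has seen and done. It is \emph{on path} if it is reached with positive probability.

\begin{definition}[$\varepsilon$-Equilibrium]\label{def:eq}
A strategy profile is an $\varepsilon$-equilibrium if every information set of a rational miner has a belief about the history so far such that
\begin{enumerate}
\item on path, the belief is given by Bayes' rule;
\item under this belief, no change of the miner's strategy from that point on gains more than $\varepsilon$ in expectation.
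\end{enumerate}
An \emph{equilibrium} is a $0$-equilibrium.
\end{definition}

For $\varepsilon=0$ this is weak perfect Bayesian equilibrium, which includes every sequential equilibrium. Beliefs off path are unrestricted. The only addition to Nash equilibrium is that a threat must be worth carrying out under some belief.

The tolerance $\varepsilon$ also models bribery. Suppose each small miner that finds a block receives an extra payment in $[0,\varepsilon]$, depending in any way on the whole execution. Every equilibrium of that game is an $\varepsilon$-equilibrium of ours.

\section{The Block DAG}\label{sec:dag}

The protocol is the usual one:
\begin{itemize}
\item In round $t$, mine a regular block of height $L_t+1$.
\item If it is found, broadcast it in the same round.
\end{itemize}
The \emph{parent} of a block is a highest block that it references, with ties broken by a fixed rule. A \emph{chain} follows parents back to the genesis block, and the ledger is read from a longest chain. Other referenced blocks can be ordered along this chain as in \cite{inclusive}. Once a block stays on every longest chain, the ledger up to that block is settled. We therefore use the consensus property of \cite{trees}, on which \cite{sw} also builds.

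\begin{definition}[Fresh Blocks]
An execution has \emph{fresh blocks} if for all $r$ and $k$, with probability $1-e^{-\Omega(k)}$, some block mined according to the protocol in rounds $r,\dots,r+k$ lies on every longest chain of $G_t$ for all $t>r+k$.
\end{definition}

The next lemma says that small miners cannot break this property by withholding alone, however numerous they are.

\begin{lemma}\label{lem:fresh}
Consider honest miners, small miners and an adversary, with the same success probabilities in every round. Let $\gamma$ be the probability that some honest coin succeeds in a round, and let $\gamma>\beta$. Suppose every regular block found by a small miner of round $t$ has height $L_t+1$. Then the execution has fresh blocks, no matter when the small miners broadcast.
\end{lemma}

The proof is in the appendix. The constant in the exponent depends on the success probabilities and on the distribution of $Z_t$.

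\section{Reward Schemes}\label{sec:rewards}

\subsection{Discussion of Final Rewards}\label{sec:final}

We first identify an obstacle shared by existing designs. In this subsection we ignore contents. Let $\Pi$ be any protocol that chooses the block to mine from the round number and the public DAG, and broadcasts immediately.

\begin{definition}[Final Rewards]\label{def:final}
A scheme $\R$ is \emph{final} for $\Pi$, with \emph{abandoned reward} $u$, if the following holds for almost every infinite DAG $H$ produced by $\Pi$. For every finite set $F$ of further blocks such that $H\cup F$ is a DAG,
\[
\R(B,H\cup F)\ge\R(B,H)\ \text{ for } B\in H,
\qquad
\R(B,H\cup F)\le u\ \text{ for } B\in F.
\]
\end{definition}

This is a weak form of finality, since no block of $H$ references $F$, and $F$ may be released arbitrarily late. The eventual block rewards of Bitcoin, of Colordag and of \cite{sw} are final with $u=0$. In each of them, a finite set of blocks that the growing chain never references ends up unpaid and has no effect on other rewards.

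Let $v\ge 0$ be a lower bound on the expected reward of a block found under $\Pi$, given any history of $\Pi$ in the earlier rounds.

\begin{theorem}\label{thm:final}
Let the miners be small, and let $\R$ be final for $\Pi$ with abandoned reward $u$. Fix $T\in\mathbb N$ and $\rho\in(0,1)$, and put $\varepsilon=\max\{0,\,u-(1-\rho)v\}$. With one public signal, there is an $\varepsilon$-equilibrium in which the miners follow $\Pi$ for $T$ rounds and then, with probability $\rho$, abandon all blocks found so far and restart from the genesis block.
\end{theorem}

The proof is in the appendix.

For $u=0$ the equilibrium is exact, so every action on or off path maximizes the reward of the miner taking it. The scheme of \cite{sw} therefore has destructive equilibria that involve no costly threat. For $u\le v$, we can make $\varepsilon$ arbitrarily small by choosing $\rho$ small. Hence a scheme with a positive margin must either have $u>v$ or give up finality. We give up finality.

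\subsection{Penalizing Forks}\label{sec:blank}

A regular block is \emph{contested} in $G$ if $G$ contains another block of the same height. It does not matter how late that block appeared, or whether anybody references it. Let $\varphi(B)\ge0$ be the fees of $B$, determined by its content and its past.

\begin{definition}[Rewards]\label{def:rewards}
For $b>s>a>0$,
\[
\R^{b,s,a}(B,G)=
\begin{cases}
b+\varphi(B), & \text{if $B$ is regular and not contested in $G$},\\
s, & \text{if $B$ is blank},\\
a, & \text{if $B$ is regular and contested in $G$}.
\end{cases}
\]
\end{definition}

The fees of a contested block are burned. Fees paid outside the protocol count as bribes. The amount $a$ is safe from the moment of broadcast, while the rest of a regular block's reward is void if a rival ever appears. The choice of the chain does not depend on rewards.

\begin{lemma}[No Deliberate Forks]\label{lem:nofork}
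Let $\varepsilon<s-a$. In every $\varepsilon$-equilibrium under $\R^{b,s,a}$, on and off path, a small miner of round $t$ mines either a blank or a regular block of height $L_t+1$.
\end{lemma}
\begin{proof}
The miner knows only the blocks of $G_t$, so it cannot mine above height $L_t+1$. Every height up to $L_t$ is occupied in $G_t$, so a block at such a height earns at most $a$. Staying idle earns nothing. Broadcasting a blank earns $s>a+\varepsilon$ under every belief.
\qed \end{proof}

Thus a block broadcast at the top of the chain is safe from all later miners. It can still be contested by a block that already exists. We pay $a>0$ so that such blocks come out, which is what will make withholding costly.

\begin{lemma}[All Blocks Appear]\label{lem:appear}
Let $\varepsilon<a$. In every $\varepsilon$-equilibrium under $\R^{b,s,a}$, almost surely every regular block found by a small miner is eventually broadcast.
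\end{lemma}
\begin{proof}
Fix a miner. Let $N$ be the event that it finds a regular block $B$ and never broadcasts it, and let $I_t$ be its information when it decides on broadcasting in round $t$. By L\'evy's zero-one law, $\Pr[N\mid I_t]\to1$ almost surely on $N$. Its expected payoff given $I_t$ is at most $(b+\varphi(B))(1-\Pr[N\mid I_t])$, which then tends to zero. If $\Pr[N]>0$, this payoff is below $a-\varepsilon$ at some on-path information set where the miner still holds $B$. Broadcasting there earns at least $a$, a contradiction. There are countably many miners, so the claim follows.
\qed \end{proof}

\subsection{Uniqueness of Equilibria}\label{sec:unique}

Blanks and withholding remain, and they support each other. A miner that fears a hidden rival prefers a blank. A miner that expects its successors to mine blanks can withhold for free.

We choose $s$ so that one round's worth of hidden blocks is too little to deter anybody. If nothing is hidden before round $t$, the miners of round $t+1$ will then mine regular blocks whatever the miners of round $t$ do. This forces the miners of round $t$ to publish, and so nothing is hidden before round $t+1$.

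Define the \emph{margin}
\[
\mu=\min\bigl\{\,a,\ \ s-a,\ \ (b-a)\tlo^2-(s-a),\ \ (b-a)\tlo(1-\thi)\,\bigr\}.
\]
It is positive whenever $a<s<a+(b-a)\tlo^2$, so suitable rewards exist at every block rate. For $\tlo=\thi=2/3$ and $(b,s,a)=(11,4,2)$, all four terms equal $2$.

\begin{theorem}[Every Equilibrium Is Honest]\label{thm:main}
Let all miners be small and rational, let the rewards be $\R^{b,s,a}$, and let $0\le\varepsilon<\mu$. Then, for all signal distributions and all fees:
\begin{enumerate}
\item Following the protocol with a block of maximum fee is an equilibrium.
\item In every $\varepsilon$-equilibrium, almost surely every miner follows the protocol.
\item In every $\varepsilon$-equilibrium, almost surely the fee of each chosen block is within $\varepsilon/\tlo$ of the largest fee available to its miner at that height.
\end{enumerate}
\end{theorem}

The proof is in the appendix.

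Part~3 gives resistance to censorship: no miner omits a transaction that it could add for a fee above $\varepsilon/\tlo$. The margin does not depend on the number of miners, the size of the fees or the age of the chain.

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:main}, every $\varepsilon$-equilibrium has fresh blocks, and almost surely no reward changes after the round in which its block is found.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:main}, two blocks have the same height exactly when they are found in the same round. This gives the second claim. It also shows that the block of a round with a single success lies on all later longest chains. If the coins of round $t$ succeed with probabilities $p_i$, a single success has probability $\theta_t\sum_i p_i/(1-p_i)\ge\theta_t(1-\theta_t)\ge\tlo(1-\thi)$. The rounds are independent.
\qed \end{proof}

Example~\ref{ex:stall} in the appendix shows that the theorem fails for $s=a$. It also shows that it fails for plain Nash equilibria, because of the kind of empty threat anticipated in \cite{sw}.

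\subsection{Hurting Other Players}\label{sec:hurting}

Revoking a reward is costly. Adding one block to a DAG changes the reward of at most one other block. That block loses $b-a$ and its fees, and the added block then earns $a$ instead of $b$. Apart from fees, harm is thus paid for one to one, which is the principle proposed in \cite{sw}.

An adversary may still be willing to pay. By committing to contest regular blocks, it can drive rational miners to blanks, so Theorem~\ref{thm:main} does not extend to this setting. However, it cannot turn the rational miners against the chain.

\begin{theorem}\label{thm:adversary}
Consider honest miners, small rational miners and an adversary under $\R^{b,s,a}$, with the same success probabilities in every round. If $\gamma>\beta$ and $\varepsilon<s-a$, then for every strategy of the adversary, every $\varepsilon$-equilibrium has fresh blocks.
\end{theorem}
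\begin{proof}
The proof of Lemma~\ref{lem:nofork} uses nothing about the other players. Hence the hypothesis of Lemma~\ref{lem:fresh} holds.
\qed \end{proof}

The power of the rational miners does not enter the condition $\gamma>\beta$. On its own, this guarantee could be had by paying rational miners to stay away. Here it holds for a scheme that, by Theorem~\ref{thm:main}, also runs with no honest miners when there is no adversary.

When blocks are rare, $\tlo$ is close to $1$, and $\mu>0$ allows $s-a$ to be close to $b$. By Lemma~\ref{lem:nofork}, a briber must then offer nearly a full block reward for each deliberate fork block, whatever the miners expect of each other.

\subsection{Large Miners}\label{sec:large}

Lemma~\ref{lem:nofork} uses that a miner has only one block to lose. A miner with many revocable rewards might be coerced into forking by a threat to those rewards. For such miners we use a different scheme.

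Consider finitely many \emph{long-lived} miners, each with a coin in every round and any share of the power. Miner $i$ has a discount factor $\delta_i\in(0,1)$ and maximizes the expectation of $\sum_t\delta_i^t x_{i,t}$, where $x_{i,t}$ is its income in round $t$. There are no fees and no blanks. The \emph{inclusive protocol} is the mining rule of \cite{sw}: always mine a block whose past contains all known blocks, and broadcast every block held.

Fix $\eta\in(0,1/2]$ and a strictly increasing function $f:\mathbb N\to[1-\eta,1)$ with limit $1$, such as $f(w)=1-\eta/w$. The scheme $\R^f$ pays each block $f(|\past(B)|)$ in the round of its broadcast, whether or not it is ever referenced.

\begin{theorem}\label{thm:large}
Let the miners be long-lived and the rewards be $\R^f$.
\begin{enumerate}
\item For all success probabilities and discount factors, the inclusive protocol is an equilibrium, and every equilibrium follows it at every information set.
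\item If $f(w)=1-\eta3^{-w}$ and $\eta<(1-\delta_i)/2$, then every departure of miner $i$ from the inclusive protocol is strictly suboptimal, whatever strategies the other players use.
\end{enumerate}
\end{theorem}

The proof is in the appendix. The only way to hurt a miner under $\R^f$ is to deny it blocks to reference. Once the DAG is large, the total possible harm is less than one round of interest on a block, so everybody publishes. Induction on the size of the DAG carries this back to the genesis block.

In part~1 the designer need not know the discount factors. In part~2 the other players may include an adversary, and Lemma~\ref{lem:fresh} applies with the rational miners in the role of the honest ones. Formally, this replaces an honest majority by a rational one.

These incentives are very weak, however. The gain from one more reference tends to zero, exponentially fast in part~2. Moreover, $\R^f$ is final with $u\le1$ and $v\ge1-\eta$, so with small miners Theorem~\ref{thm:final} yields a destructive $\varepsilon$-equilibrium for every $\varepsilon>\eta$. This is why we regard the constant margin of Theorem~\ref{thm:main} as the main result.

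\section{Related Work}\label{sec:related}

\subsection{Selfish Mining}

FruitChains \cite{fruitchains} makes compliance an approximate equilibrium, and Colordag \cite{colordag} makes it a best response with high probability. Mueller-Frank, Pan and Tamuz \cite{inertial} obtain an exact equilibrium under Bitcoin's own rewards. These results cover minority miners who maximize their share of rewards, an objective we do not treat. They establish that a good equilibrium exists, and do not exclude bad ones.

\subsection{Fork Penalties}

Penalizing the winner of a fork was proposed by Bahack \cite{bahack}, and penalizing all sides is the central idea of \cite{sw}. The authors of Colordag consider paying nothing to any two blocks of equal depth. They set this rule aside because rewards would never settle, and count only blocks close to the longest path. Our penalty is essentially the rule they set aside, and Theorem~\ref{thm:final} shows what is lost by making it final. We add the blank block and the positive payment for contested blocks. MAD-DAG \cite{maddag} discards the contents of tied chains to counter fee-driven forks, a problem raised in \cite{carlsten}. Burning contested fees is similar in spirit.

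\subsection{Multiple Equilibria}

Kroll, Davey and Felten \cite{kroll} observed that Bitcoin has many equilibria. Biais et al.\ \cite{folk} construct equilibria with forks coordinated by public signals. Theorem~\ref{thm:final} extends this idea to all final schemes, and Theorem~\ref{thm:main} shows that such equilibria are not inherent to proof-of-work. In the game of \cite{inertial}, the good equilibrium generically coexists with one in which a single miner owns the chain.

Gans and Holden \cite{gans} obtain unique equilibria in proof-of-stake, where deposits can be fined. Avarikioti, Sofikitis and Stefo \cite{smr} dispense with honest validators in quorum-based protocols, using stake, communicating clients and one honest full node. The division into Byzantine, altruistic and rational players is from \cite{bar}.

Removing bad equilibria by successive dominance arguments is a classical method of implementation theory \cite{abreu}. The proof of Theorem~\ref{thm:large} is related to games with asymptotically finite horizons \cite{bernheim}. The proof of Lemma~\ref{lem:fresh} adapts the Nakamoto blocks of \cite{race} to miners who withhold.

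\subsection{Bribery}

Small miners are cheap to bribe \cite{bonneau,newman}. A bribe paid only if an attack fails may cost nothing at all \cite{buterin}, since the winning side of a fork keeps its rewards. Under $\R^{b,s,a}$ the winning side is penalized too, which is why Lemma~\ref{lem:nofork} applies to conditional bribes. A sufficiently rich outside party can still buy the miners \cite{ford}, and our guarantees stop at the stated margins.

\section{Conclusions}

For security to follow from rationality, all equilibria must be secure. We showed that for small miners in the round model this is achievable with a constant margin. It takes a penalty on both sides of every fork, together with a safe alternative that nobody ends up using. The penalty cannot have a deadline, unless abandoned blocks can earn more than honest blocks are expected to.

Two questions remain open. Is there a scheme that has a constant margin for large patient miners and also limits the harm a single block can do? Can a constant margin be kept against an adversary that is stronger than the altruistic miners?

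\begin{thebibliography}{99}

\bibitem{colordag} Abraham, I., Dolev, D., Eyal, I., Halpern, J.Y.: Colordag: An incentive-compatible blockchain. arXiv:2308.11379 (2023)

\bibitem{abreu} Abreu, D., Matsushima, H.: Virtual implementation in iteratively undominated strategies: Complete information. Econometrica 60 (1992)

\bibitem{bar} Aiyer, A.S., Alvisi, L., Clement, A., Dahlin, M., Martin, J.P., Porth, C.: BAR fault tolerance for cooperative services. In: SOSP (2005)

\bibitem{smr} Avarikioti, Z., Sofikitis, O., Stefo, C.: Playing the SMR game with existential honesty. arXiv:2611.24586 (2026)

\bibitem{bahack} Bahack, L.: Theoretical Bitcoin attacks with less than half of the computational power. arXiv:1312.7013 (2013)

\bibitem{maddag} Bar-Zur, R., Tamar, A., Eyal, I.: MAD-DAG: Protecting blockchain consensus from MEV. arXiv:2511.21552 (2025)

\bibitem{bernheim} Bernheim, B.D., Dasgupta, A.: Repeated games with asymptotically finite horizons. Journal of Economic Theory 67 (1995)

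\bibitem{folk} Biais, B., Bisi\`ere, C., Bouvard, M., Casamatta, C.: The blockchain folk theorem. Review of Financial Studies 32(5), 1662--1715 (2019)

\bibitem{bonneau} Bonneau, J.: Why buy when you can rent? In: Financial Cryptography Workshops (2016)

\bibitem{buterin} Buterin, V.: The P + epsilon attack. Ethereum blog (2015)

\bibitem{carlsten} Carlsten, M., Kalodner, H., Weinberg, S.M., Narayanan, A.: On the instability of Bitcoin without the block reward. In: CCS (2016)

\bibitem{race} Dembo, A., Kannan, S., Tas, E.N., Tse, D., Viswanath, P., Wang, X., Zeitouni, O.: Everything is a race and Nakamoto always wins. In: CCS (2020)

\bibitem{selfish} Eyal, I., Sirer, E.G.: Majority is not enough: Bitcoin mining is vulnerable. In: Financial Cryptography (2014)

\bibitem{ford} Ford, B., B\"ohme, R.: Rationality is self-defeating in permissionless systems. arXiv:1910.08820 (2019)

\bibitem{gans} Gans, J.S., Holden, R.: Mechanism design approaches to blockchain consensus. arXiv:2206.10065 (2022)

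\bibitem{backbone} Garay, J., Kiayias, A., Leonardos, N.: The Bitcoin backbone protocol: Analysis and applications. In: EUROCRYPT (2015)

\bibitem{trees} Kiayias, A., Panagiotakos, G.: On trees, chains and fast transactions in the blockchain. In: LATINCRYPT (2017)

\bibitem{kroll} Kroll, J.A., Davey, I.C., Felten, E.W.: The economics of Bitcoin mining, or Bitcoin in the presence of adversaries. In: WEIS (2013)

\bibitem{inclusive} Lewenberg, Y., Sompolinsky, Y., Zohar, A.: Inclusive block chain protocols. In: Financial Cryptography (2015)

\bibitem{inertial} Mueller-Frank, M., Pan, M., Tamuz, O.: Decentralized equilibrium for Bitcoin mining. arXiv:2604.06092 (2026)

\bibitem{nakamoto} Nakamoto, S.: Bitcoin: A peer-to-peer electronic cash system (2008)

\bibitem{newman} Newman, S.H.: Decentralization cheapens corruptive majority attacks. arXiv:2310.01546 (2023)

\bibitem{fruitchains} Pass, R., Shi, E.: FruitChains: A fair blockchain. In: PODC (2017)

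\bibitem{sw} Sliwinski, J., Wattenhofer, R.: Better incentives for proof-of-work. arXiv:2206.10050 (2022)

\end{thebibliography}

\section*{Appendix}

\appendix

\section{Proofs}

When we construct equilibria for small miners, we use the \emph{plain beliefs}. Under them, every other miner of an earlier round that has broadcast nothing has found nothing. The other miners of the current round follow their strategies, and their coins have the prior distribution. If the strategies prescribe immediate broadcast, these beliefs agree with Bayes' rule on path.

\paragraph{\bf Proof of Lemma \ref{lem:fresh}.}
Let $Y_t=1$ if some honest coin succeeds in round $t$, and $Y_t=0$ otherwise. Put $S_0=0$ and $S_t=\sum_{j\le t}(Y_j-Z_j)$. Call round $t$ \emph{solo} if $Z_t=0$ and exactly one coin succeeds, that coin being honest. Call $t\ge2$ an \emph{anchor} if round $t$ is solo and
\[
S_m-S_j\ge2\qquad\text{for all } 0\le j\le t-2 \text{ and } m\ge t .
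\]

\emph{The block of an anchor is permanent.} Let $B$ be the block found in an anchor round $t$. Suppose that for some $m\ge t$ a longest chain $C$ of $G_{m+1}$ misses $B$, and take the least such $m$. Let $A$ be the last block of $C$ not found by the adversary. Let $j\le m$ be the round in which it was found, with $j=1$ for the genesis block.

If $j>t$, then the parent of $A$ ends a longest chain of $G_j$. By minimality of $m$, this chain contains $B$, and so does $C$. If $j=t$, then $A=B$. Both cases are impossible, so $j\le t-1$.

The height of $A$ is at most $L_j+1$, and the later blocks of $C$ were found by the adversary in rounds $j,\dots,m$. Also, every round with an honest success raises the public height. Hence
\[
L_j+\sum_{i=j}^{m}Y_i\ \le\ L_{m+1}\ \le\ L_j+1+\sum_{i=j}^{m}Z_i .
\]
This gives $S_m-S_{j-1}\le1$, which contradicts the definition of an anchor.

\emph{Anchors are frequent.} The steps of $S$ are independent, identically distributed, bounded and at most $1$, with mean $d=\gamma-\beta>0$. Choose $\lambda>0$ with $\E e^{-\lambda S_1}\le1$. The maximal inequality for the supermartingale $e^{-\lambda S_t}$ gives
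\begin{equation}\label{eq:fall}
\Pr\bigl[\inf_t S_t\le-x\bigr]\le e^{-\lambda x}\qquad(x>0).
\end{equation}
Almost surely the walk visits every integer $\ell\ge1$. At its first visit $\tau_\ell$, it exceeds all its earlier values. Call $\ell$ \emph{good} if rounds $\tau_\ell+1$ and $\tau_\ell+2$ are solo and the walk never falls below $\ell+2$ afterwards. In that case $\tau_\ell+2$ is an anchor. By \eqref{eq:fall}, a level is good with some constant probability $\kappa>0$.

If $\ell$ is bad, this becomes apparent at a stopping time $\sigma$: either one of the two rounds is not solo, or the walk falls below $\ell+2$. We then test the level $\ell+D$, where $\ell+D=1+\max_{j\le\sigma}S_j$. It is first visited after $\sigma$, so successive tests are independent copies of each other.

If $\ell$ is bad and $D>x$ for an integer $x\ge3$, then the walk reached $\ell+x$ and later fell to at most $\ell+1$. By \eqref{eq:fall} this has probability at most $e^{-\lambda(x-1)}$. By dominated convergence, there is $\xi>0$ with $q=\E[e^{\xi D}\mathbf 1_{\text{bad}}]<1$. Let $J$ be the distance from the first tested level to the first tested level that is good. Then $\E e^{\xi J}=\kappa/(1-q)<\infty$, so $J$ has an exponential tail.

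Start testing at $\ell_0=1+\max_{j\le r}S_j$, which is first visited after round $r$. Each of the events
\[
\ell_0-S_r\le dk/4,\qquad J\le dk/4,\qquad S_{r+k-2}-S_r\ge dk/2
\]
has probability $1-e^{-\Omega(k)}$. For the first, apply \eqref{eq:fall} to the first $r$ steps in reverse order. For the third, use Hoeffding's inequality. If all three occur, the good level $\ell_0+J$ is visited by round $r+k-2$. Hence there is an anchor among the rounds $r,\dots,r+k$.
\qed

\paragraph{\bf Proof of Theorem \ref{thm:final}.}
The miners maintain a public DAG $A_t$ of \emph{accepted} blocks, starting from the genesis block. A block broadcast in round $t$ is accepted if it was found by a miner of round $t$ and is what $\Pi$ prescribes for $A_t$. At the start of round $T+1$, a public signal resets $A_{T+1}$ to the genesis block with probability $\rho$. The strategy is to mine what $\Pi$ prescribes for $A_t$ and to broadcast any block held. This produces the claimed outcome. We check Definition~\ref{def:eq} with the plain beliefs.

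At every information set, $A_t$ is a state that $\Pi$ reaches with positive probability. Indeed, it arises when exactly the finders of its blocks have succeeded. Whatever the miner at this information set does, $G_\infty=H\cup F$, where $H$ is the eventual accepted DAG and $F$ is finite. Given the signal and whether the miner's block is accepted, $H$ is distributed as an execution of $\Pi$ conditioned on an event of positive probability. So the inequalities of Definition~\ref{def:final} hold almost surely.

Suppose first that the miner can still get its block accepted, which the strategy does. With probability at least $1-\rho$, independently of the coins, no reset follows. Its expected payoff is therefore at least $(1-\rho)v$. Under any other choice it has no block, an unpublished block or a block in $F$, and earns at most $u$. The gain is at most $\varepsilon$.

Otherwise the miner holds a block that can no longer be accepted. The other miners do not react to this block, so its reward does not depend on the time of broadcast. Since rewards are nonnegative, broadcasting now is optimal.
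\qed

\paragraph{\bf Proof of Theorem \ref{thm:main}.}
For a miner acting in round $t$, let $\pi\ge\tlo$ be the probability that the coins of all other miners of round $t$ fail.

\emph{Part 1.} Let every miner of round $t$ choose a block of height $L_t+1$ with maximum fee, and let every miner broadcast any block it holds. Use the plain beliefs.

A held block that is blank or has height at most $L_t$ has a fixed reward, so broadcasting it is optimal. A held block of height $L_t+1$ gets a rival if another miner of round $t$ succeeds, whatever its owner does. If it is broadcast now, it gets a rival only in that case. So broadcasting is again optimal, and yields $a+(b+\varphi-a)\pi$ for a block with fee $\varphi$. This value increases with $\varphi$, and exceeds $s$ because $\mu>0$. Hence the prescribed choice of block is optimal too.

\emph{Part 2.} Fix an $\varepsilon$-equilibrium. Lemmas~\ref{lem:nofork} and~\ref{lem:appear} apply, since $\varepsilon<\mu$. We prove the following statement by induction on $t$:
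\begin{quote}
$P(t)$: almost surely, every regular block found before round $t$ was broadcast in the round in which it was found.
\end{quote}
$P(1)$ is vacuous. Assume $P(t)$.

\emph{Step A: almost surely, all miners of rounds $t$ and $t+1$ mine regular blocks.} By Lemma~\ref{lem:nofork}, the alternative is a blank. Suppose a miner $j$ of round $r\in\{t,t+1\}$ chooses a blank at an on-path information set. It earns at most $s$.

We first show that, given $j$'s information, with probability at least $\tlo$ no regular block from an earlier round is unpublished. For $r=t$ this follows from $P(t)$. For $r=t+1$, condition also on all signals up to round $t+1$ and all coins before round $t$. These determine, for each miner of round $t$, whether it would broadcast in round $t$ upon success. Let $W$ be the set of those that would not. The coins of $W$ do not affect anything that $j$ has seen. So they are still independent, and they all fail with probability at least $\theta_t\ge\tlo$. In that case $P(t)$ shows that no regular block is unpublished. Averaging over the extra conditioning gives the bound.

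Now let $j$ mine a regular block of height $L_r+1$ instead, and broadcast it at once. With probability at least $\tlo^2$, no earlier regular block is unpublished and no other miner of round $r$ succeeds. Then all other regular blocks found up to round $r$ have height at most $L_r$. All later ones have height at least $L_r+2$, because Lemma~\ref{lem:nofork} holds off path as well. So $j$'s block is never contested. The deviation earns at least
\[
a+(b-a)\tlo^2\ \ge\ s+\mu\ >\ s+\varepsilon,
\]
a contradiction.

\emph{Step B: almost surely, every regular block found in round $t$ is broadcast in round $t$.} Suppose that at an on-path information set, a miner $i$ of round $t$ has found a regular block $B$ and does not broadcast it. By Lemma~\ref{lem:nofork}, $B$ has height $L_t+1$. The other coins of round $t$ and the coins of round $t+1$ are independent of $i$'s information.

If another miner of round $t$ succeeds, its block has height $L_t+1$, by Step~A and Lemma~\ref{lem:nofork}. If none succeeds, then $P(t)$ gives $L_{t+1}=L_t$. For the same reasons, any block found in round $t+1$ then has height $L_t+1$. By Lemma~\ref{lem:appear}, such a rival is almost surely broadcast at some time. So $B$ earns more than $a$ only if all these coins fail, and $i$'s expected payoff is at most
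\[
a+(b+\varphi(B)-a)\,\pi\,\theta_{t+1}.
\]
Suppose instead that $i$ broadcasts now. By $P(t)$ and Lemma~\ref{lem:nofork}, only another block of round $t$ can contest $B$. Its expected payoff is then at least
\begin{equation}\label{eq:prompt}
a+(b+\varphi(B)-a)\,\pi .
\end{equation}
The gain is at least $(b-a)\tlo(1-\thi)\ge\mu>\varepsilon$, a contradiction.

Step~B gives $P(t+1)$. Hence both steps hold for all $t$, and together with Lemma~\ref{lem:nofork} they prove part~2.

\emph{Part 3.} By part~2, a miner that chooses $B$ on path earns exactly \eqref{eq:prompt}. If it chooses another block $B'$ of the same height and broadcasts at once, it earns at least \eqref{eq:prompt} with $B'$ in place of $B$. Hence $(\varphi(B')-\varphi(B))\,\pi\le\varepsilon$, and $\pi\ge\tlo$.
\qed

\paragraph{\bf Proof of Theorem \ref{thm:large}.}
Consider an information set of miner $i$ in round $t$, and write $\delta=\delta_i$. We discount payoffs to round $t$ and use one deviation throughout, called \emph{switching}. The miner follows the inclusive protocol from now on, with one exception. If it is choosing what to mine and its coin then fails, it resumes its original strategy as if it had made the original choice.

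Failed attempts are invisible, so in the exceptional case switching changes nothing. At a mining decision we therefore condition on the coin succeeding, which has positive probability. We compare switching with the original strategy on the same history, coins and signals. The comparisons thus hold under every belief.

Call a miner \emph{diligent} at an information set if it does not idle (at a mining decision) or broadcasts all its blocks (at a broadcast decision). Every block is worth at least $1/2$. So a lapse in diligence loses at least $(1-\delta)/2$ on the block that is delayed or not found.

\emph{Part 1.} The \emph{level} of an information set in round $t$ is $|G_t|$. Fix an equilibrium, and choose $M$ with $1-f(M)<(1-\delta_i)^2/2$ for all $i$.

\emph{Claim 1: all miners are diligent at all levels $m\ge M$.} After switching, the blocks that $i$ holds are paid at once. Each of its later successful coins pays at least $f(M)$ in its own round. Under any strategy, such a coin pays less than $1$, and no earlier. So switching loses at most $(1-f(M))/(1-\delta)<(1-\delta)/2$ on later coins. This is less than the cost of a lapse, which proves the claim.

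\emph{Claim 2: if all miners are diligent at all levels above $m$, then all follow the inclusive protocol at all levels at least $m$.} Suppose $i$ departs from it at a level at least $m$. After switching, $i$ broadcasts at least one new block in round $t$. So from round $t+1$ on, the level exceeds $m$ and everybody is diligent.

The other miners act in round $t$ exactly as in the original play. So in round $t+1$, miner $i$ knows at least as many blocks as in the original play. In each round $r\ge t+2$, it knows all blocks found up to round $t$, and one more for every successful coin of rounds $t+1,\dots,r-1$. This is at least the number of blocks that exist at that time in the original play.

Hence after switching, every later successful coin of $i$ gives a block with a past at least as large, paid no later. The blocks that $i$ already holds are also paid no later. The departure itself is strictly worse, since it delays a payment, forgoes a block or mines a block with a smaller past. So switching is strictly profitable, a contradiction.

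Claims~1 and~2 show that the inclusive protocol is followed at all levels at least $M$. A miner that follows it is diligent, so Claim~2 applies in turn to $m=M-1,\dots,1$. This proves uniqueness.

For existence, let all other miners follow the inclusive protocol. The number of their blocks that $i$ knows in each round does not depend on $i$'s strategy. The protocol therefore gives each of $i$'s successful coins the largest possible past and the earliest possible payment.

\emph{Part 2.} Let $i$ know $m$ blocks, including its own. After switching, its $k$th new block has a past of size at least $m+k$, whatever the others do. It is paid at once and earns at least $1-\eta3^{-m-k}$, while no strategy earns more than $1$ from the same coin.

Summed over all $k\ge1$, these shortfalls are at most $\eta3^{-m}/2<(1-\delta)/2$. So switching improves on any lapse in diligence. The remaining departure is to mine a block whose past has size at most $m$. On that block it loses at least $\eta(3^{-m}-3^{-m-1})=2\eta3^{-m-1}$. The shortfalls with $k\ge2$ sum to at most $\eta3^{-m-1}/2$, so switching is strictly better here too.
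\qed

\subsection{Example Equilibrium}

\begin{example}\label{ex:stall}
Under the rewards of Definition~\ref{def:rewards}, now allowing $s=a$, let all small miners use the following strategy:
\begin{itemize}
\item If some public regular block other than the genesis block is uncontested, mine a rival of the lowest such block.
\item Otherwise mine a blank.
\item Broadcast any block held.
\end{itemize}
Only blanks are mined on path, so the chain never grows. After any history, every regular block is almost surely contested in the end, and so earns $a$.

If $s=a$, every published block earns the same, and the profile is an equilibrium. Thus penalizing both sides of a fork is not enough for Theorem~\ref{thm:main}.

If $s>a$, the profile is still a Nash equilibrium, since a miner that deviates to a regular block earns $a$ instead of $s$. But now a miner asked to mine a rival would give up $s-a$, so the threat is empty and Definition~\ref{def:eq} excludes the profile.
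\end{example}

\end{document}
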